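# Blind Centrality Estimation in Polynomial Time: Beyond Delocalized Eigenvectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a network's eigenvector centrality from white noise passed through an unknown graph filter, with no edges observed. The known guarantee for general filters scales with the inverse square of the smallest centrality, which can be exponential in the number of nodes. We show that this cost is avoidable. A sequence of linear programs estimates the centrality of *every* node to small *relative* error, in polynomial time and from polynomially many signals. The graph may be any connected weighted graph, and the filter may have any order and shape. It suffices that the smallest weight, the spectral gap of the graph, and the frequency separation of the filter be inverse polynomial. Without the condition on the filter, exponentially many signals can be necessary. Without the spectral gap, polynomially many signals still determine the centrality of an unweighted graph exactly, but estimating it efficiently would solve the NTRU problem of lattice cryptography.

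## I. Introduction

Data recorded on the nodes of a network often carry the imprint of edges that cannot be observed. Blind network inference uses such data to estimate a feature of the network, such as its most central nodes, without recovering the edges. When the data are filtered white noise, the eigenvector centrality $u$ is an eigenvector of their covariance. Unless the filter is known to be low-pass, we do not know which one.

Roddenberry and Segarra [1] proposed choosing the sample eigenvector closest to the cone of same-signed vectors. Their guarantee for this *cone rule* requires a number of signals proportional to $1/(\delta^2u_{\min}^2)$, where $\delta$ is the covariance eigengap at $u$ and $u_{\min}$ is the smallest centrality. However, centrality is often concentrated on a few nodes [5]. Then $u_{\min}$ may be exponentially small, and several eigenvectors may be nonnegative up to errors far below the sampling noise. We therefore ask: *Can the centrality be found efficiently when the signs that distinguish it are too small to observe?*

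We show that it can. Our algorithm searches for a nonnegative *matrix* that nearly commutes with the sample covariance and has no small positive entries. Such a matrix need not resemble the true graph, but its leading eigenvector is close to $u$ in relative terms at every node.

**Related work.** Low-pass centrality estimation is studied in [2], [3]. The bound in [2] for ranking nodes $i,j$ scales as $(u_i-u_j)^{-2}$, so it can be exponential even for low-pass filters. The low-pass detector of Zhang, He and Wai [4] assumes that all covariance eigengaps are bounded below. Its guarantee also depends polynomially on the inverse distance of the other eigenvectors to the cone.

Fitting a matrix to the eigenvectors of a covariance is the basis of topology inference from stationary signals [6]–[9]. Recovering the graph this way requires identifiability conditions, which we do not impose. The closest algorithm is the backward edge deletion of De Castro, Espinasse and Rochet [7]. Our deletion rule is nearer in spirit to Chubanov's method for linear systems with a binary solution [11].

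It is classical that commuting irreducible nonnegative matrices share a Perron vector; see [10]. We prove a robust form of this fact using Doeblin's contraction argument and comparison of Dirichlet forms [12]. Our hardness proof borrows the greedy tuning of an eigenvalue from Shearer [16]. It recovers an NTRU ratio one embedding at a time, as Pellet-Mary and Stehlé do [14].

**Contributions.**

1. We give a polynomial-time estimator with entrywise relative accuracy, whose sample complexity depends on localization only through $\log(1/u_{\min})$ (Theorem 1).
2. We show that the cone rule can require exponentially many signals under the same hypotheses, and that every estimator can if only $\delta$ is controlled (Theorem 3).
3. For unweighted graphs with no spectral gap assumption, we establish a statistical–computational gap, conditional on the hardness of NTRU (Theorems 2 and 4).

## II. Preliminaries

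Inequalities and absolute values of vectors and matrices are entrywise, and $\succeq$ is the semidefinite order. We write $[A,B]=AB-BA$ and $\|M\|_{\max}=\max_{ij}|M_{ij}|$.

### A. Graphs and eigenvector centrality

Let $A$ be the adjacency matrix of a connected, undirected, loopless graph on $n\ge2$ nodes. Edge weights lie in $[w,1]$, and row sums are at most $d\le n$. Unweighted graphs have $w=1$.

The eigenvalues are $\lambda_1>\lambda_2\ge\dots\ge\lambda_n$, and the centrality $u>0$ is the unit eigenvector for $\lambda_1$. Put
$$\gamma=\lambda_1-\lambda_2,\qquad L=\log(2/u_{\min}).$$
Adjacent nodes satisfy $u_i\ge(w/d)u_j$, so every such graph has
$$1<L\le\log(2\sqrt n)+n\log(d/w).\tag{1}$$

### B. Graph signals and graph filters

A graph filter is a real polynomial $\mathcal H$, here of unrestricted degree. Applying $\mathcal H(A)$ to Gaussian white noise gives independent signals
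$$y^{(1)},\dots,y^{(m)}\sim\mathcal N(0,C),\qquad C=\mathcal H(A)^2,\tag{2}$$
normalized so that $\|C\|_2\le1$. Let $c_i=\mathcal H(\lambda_i)^2$. The eigengap at $u$ and the *separation* of the filter are
$$\delta=\min_{i\ge2}|c_1-c_i|,\qquad \kappa=\min_{\lambda_i\ne\lambda_j}\frac{|c_i-c_j|}{|\lambda_i-\lambda_j|}.$$
Separation does not constrain the order of the $c_i$, and it allows $A$ to have repeated or arbitrarily close eigenvalues. If all covariance eigengaps are at least $\bar\delta$, as in [4], then $\kappa\ge\bar\delta/(2d)$.

**Remark 1 (Generic filters are separated).** Fix any graph and any filter bounded by $1/2$ on its spectrum. Add $r_0+r_1\lambda/d$ to the filter, with $r_0,r_1$ independent and uniform on $[-r,r]$, $r\le1/4$. Each quotient in $\kappa$ is the product of $|\mathcal H(\lambda_i)-\mathcal H(\lambda_j)|/|\lambda_i-\lambda_j|$ and $|\mathcal H(\lambda_i)+\mathcal H(\lambda_j)|$. These factors fall below $sr/d$ and $2sr$, respectively, with probability at most $s$ each. Taking $s=\eta/n^2$ gives $\kappa\ge2r^2\eta^2/(dn^4)$ with probability at least $1-\eta$.

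### C. Two standard facts

**(F1)** Suppose $M$ is symmetric, $\|x\|_2=1$ and $\|(M-\mu I)x\|_2\le r$. Then $M$ has an eigenvalue within $r$ of $\mu$. The component of $x$ on eigenvalues at distance at least $D$ from $\mu$ has norm at most $r/D$.

**(F2)** Suppose $C,C'$ have the same range and their nonzero eigenvalues lie in $[1/5,1]$. Then the laws of $m$ samples from $\mathcal N(0,C)$ and $\mathcal N(0,C')$ have total variation distance $O(\sqrt m\|C-C'\|_F)$.

The first follows by expanding $x$ in eigenvectors. The second follows from the Gaussian relative entropy formula and Pinsker's inequality.

## III. Problem Statement and Algorithm

**Problem 1.** Given signals (2), the bounds $w,d$, and $\varepsilon,\eta\in(0,1)$, find $\hat u$ such that, with probability at least $1-\eta$, $|\hat u_i/u_i-1|\le\varepsilon$ for every node $i$.

One may always take $d=n$. Define
$$\hat C=\frac1m\sum_{j=1}^m y^{(j)}y^{(j)\top},\qquad \sigma=\sqrt{\frac{8\log(2n^2/\eta)}m},\qquad \tau=\frac w{n^2}.$$
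Let $\mathcal K$ be the polytope of symmetric nonnegative matrices $B$ with zero diagonal, row sums at most $d$, and $\|[B,\hat C]\|_{\max}\le2d\sigma$.

> **Algorithm 1: Centrality by pruning**
>
> 1. Let $S$ be the set of all unordered pairs of distinct nodes.
> 2. Maximize $\Phi(B)=\sum_{e\in S}\min\{B_e,\tau\}$ over $B\in\mathcal K$ supported on $S$.
> 3. If some $e\in S$ has $B_e<\tau$, delete all such pairs from $S$ and return to step 2.
> 4. Output a nonnegative unit leading eigenvector $\hat u$ of $B$.

Step 2 is a feasible linear program, and it is solved at most $\binom n2+1$ times. When the final $B$ is connected, the entries of $\hat u$ are at least $n^{-1/2}(\tau/d)^n$, so polynomially many bits give relative accuracy. The algorithm therefore runs in polynomial time.

## IV. Theoretical Results

We first show that every matrix in $\mathcal K$ nearly commutes with the hidden graph.

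**Proposition 1.** *If $\sigma<1$ and $\kappa>0$, then with probability at least $1-\eta$ we have $A\in\mathcal K$ and*
$$\|[A,B]\|_{\max}\le4nd\sigma/\kappa\quad\text{for all }B\in\mathcal K.$$

*Proof.* A chi-square variable $X$ with $m$ degrees of freedom satisfies $\mathbb P(|X/m-1|\ge\sigma)\le2e^{-m\sigma^2/8}$ [17, Ch. 2]. Apply this to the empirical variances of the $n^2$ variables $y_i$ and $y_i\pm y_j$, $i<j$. By polarization, $\|\hat C-C\|_{\max}\le\sigma$ with probability at least $1-\eta$.

On this event, $\|[B,\hat C-C]\|_{\max}\le2d\sigma$ for every symmetric $B\ge0$ with row sums at most $d$. Since $[A,C]=0$, we get $A\in\mathcal K$. We also get $\|[C,B]\|_F\le4nd\sigma$ for $B\in\mathcal K$. In an eigenbasis of $A$, the commutators $[A,B]$ and $[C,B]$ multiply the entries of $B$ by $\lambda_i-\lambda_j$ and $c_i-c_j$. Hence $\kappa\|[A,B]\|_F\le\|[C,B]\|_F$. ∎

**Proposition 2.** *If $A\in\mathcal K$, Algorithm 1 never deletes a true edge. Its final matrix satisfies $B\ge\tau A$, and all its nonzero entries are at least $\tau$.*

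*Proof.* Assume inductively that $S$ contains every edge, so that $A$ is feasible. Suppose a maximizer has $B_e<\tau$ on an edge $e$, and let $B_t=(1-t)B+tA$. Each term of $\Phi(B_t)$ is at least $1-t$ times the corresponding term of $\Phi(B)$. For small $t>0$, the term for $e$ equals $(1-t)B_e+tA_e$. Since $\Phi(B)\le\binom n2\tau<w$,
$$\Phi(B_t)\ge(1-t)\Phi(B)+tw>\Phi(B),$$
a contradiction. The remaining claims follow from the stopping rule and $A_e\le1$. ∎

For $x>0$, define
$$\omega(x)=1-\frac{\min_i x_i/u_i}{\max_i x_i/u_i}.$$

**Lemma 1.** *Let $M\ge0$ be symmetric with $Mu=\mu u$, and suppose its other eigenvalues are at most $\mu-\Gamma$, where $\Gamma>0$. If $x>0$ and $|Mx-\mu x|\le\alpha x$, then $\omega(x)\le16\alpha L/\Gamma$.*

*Proof.* We may assume $\alpha L/\Gamma\le1/16$. Since $u>0$, $\mu$ is the spectral radius of $M$, so $\Gamma\le2\mu$. Put $P=(I+M/\mu)/2$ and $t=\lceil4\mu L/\Gamma\rceil\le6\mu L/\Gamma$. The eigenvalues of $P$ on $u^\perp$ lie in $[0,1-\Gamma/(2\mu)]$, and hence
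$$\|P^t-uu^\top\|_2\le e^{-2L}=u_{\min}^2/4.$$
The stochastic matrix $R_{ij}=(P^t)_{ij}u_j/u_i$ thus satisfies $R_{ij}\ge\frac34u_j^2$. It follows that $\operatorname{osc}(Rf)\le\frac14\operatorname{osc}f$ for all $f$, where $\operatorname{osc}f=\max f-\min f$.

Let $a=\alpha/(2\mu)$, so that $at\le3\alpha L/\Gamma\le3/16$. Because $P\ge0$, iteration gives $(1-a)^tx\le P^tx\le(1+a)^tx$. For $f_i=x_i/u_i$ this implies $|Rf-f|\le2atf$. Therefore
$$\operatorname{osc}f\le\tfrac14\operatorname{osc}f+4at\max f,$$
and $\omega(x)\le16at/3\le16\alpha L/\Gamma$. ∎

The next proposition is the main step. When two nonnegative matrices have no small positive entries, an additive bound on their commutator is also a multiplicative one.

**Proposition 3.** *Let $B\ge\tau A$ be symmetric, with row sums at most $d$ and nonzero entries at least $\tau$. Let $\hat u$ be its positive unit leading eigenvector. If $\|[A,B]\|_{\max}\le\chi w\tau$ with $0<\chi<1$, then*
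$$\omega(\hat u)\le\frac{512\,\chi d^2L^2}{\tau\gamma^2},\tag{3}$$
$$\hat u^\top A\hat u\ge\lambda_1-\frac{6d}\tau\sqrt{\chi L}.\tag{4}$$

*Proof.* Nonzero entries of $AB$ and $BA$ are at least $w\tau$. Since $\chi<1$, the two products have the same support, and
$$|AB-BA|\le\chi BA.\tag{5}$$
Let $\rho\le d$ be the leading eigenvalue of $B$.

*Proof of (3).* We may assume that the right side is below one. Applying (5) to $u$ gives $|A(Bu)-\lambda_1Bu|\le\chi\lambda_1Bu$. By Lemma 1,
$$\omega_1:=\omega(Bu)\le16\chi dL/\gamma\le1/2,$$
where the last inequality uses our assumption and $dL/\gamma\ge1/2$.

Put $b_i=(Bu)_i/u_i$ and $\mu=\max_ib_i$. All $b_i$ lie in $[(1-\omega_1)\mu,\mu]$. So does their weighted average $\rho=\hat u^\top Bu/\hat u^\top u$, and in particular $\mu\le2d$. The nonnegative matrix $M=B+\operatorname{diag}(\mu-b_i)$ satisfies
$$Mu=\mu u,\qquad|M\hat u-\mu\hat u|\le2d\omega_1\hat u.$$
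For any vector with entries $x_i=f_iu_i$,
$$x^\top(\mu I-M)x=\sum_{i<j}B_{ij}u_iu_j(f_i-f_j)^2\ge\tau\sum_{i<j}A_{ij}u_iu_j(f_i-f_j)^2=\tau\,x^\top(\lambda_1I-A)x.$$
Thus the other eigenvalues of $M$ are at most $\mu-\tau\gamma$. Lemma 1, applied to $M$ and $\hat u$, gives (3).

*Proof of (4).* Write $B=A'+B'$ with $A'=\tau A/2$, so that $B'\ge B/2$. By (5), $B'A'\ge e^{-2\chi}A'B'$. Each word in the expansion of $(A'+B')^t$ can be sorted by at most $t^2/4$ adjacent swaps, so
$$B^t\ge e^{-\chi t^2/2}\sum_k\binom tk A'^kB'^{t-k}.$$
Let $(\rho',v)$ be the leading eigenpair of $B'$, with $v>0$ of unit norm. Since $u^\top v\ge u_{\min}\ge e^{-L}$,
$$\rho^t\ge u^\top B^tv\ge e^{-\chi t^2/2-L}(\tau\lambda_1/2+\rho')^t.$$
Take $t=\lceil\sqrt{L/\chi}\rceil$ and use $\tau\lambda_1/2+\rho'\le3d/2$. This gives $\rho\ge\tau\lambda_1/2+\rho'-3d\sqrt{\chi L}$. On the other hand, $\rho=\hat u^\top B\hat u\le\frac\tau2\hat u^\top A\hat u+\rho'$. Together these give (4). ∎

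### A. Centrality estimation guarantees

**Theorem 1 (Efficient estimation under arbitrary localization).** *There is an absolute constant $K_0$ such that the following hold for every connected graph and every filter with $\kappa>0$.*

*(i) If*
$$m\ge K_0\,\frac{n^{10}d^6L^4}{\varepsilon^2\kappa^2w^6\gamma^4}\,\log\frac{2n^2}\eta,$$
*then with probability at least $1-\eta$, Algorithm 1 returns $\hat u$ with $\max_i|\hat u_i/u_i-1|\le\varepsilon$.*

*(ii) Regardless of $\gamma$, if $m\ge K_0\,n^{14}d^6L^2\varepsilon^{-4}\kappa^{-2}w^{-8}\log(2n^2/\eta)$, then $\hat u^\top A\hat u\ge\lambda_1-\varepsilon$ with probability at least $1-\eta$.*

*Proof.* Set $\chi=4n^3d\sigma/(\kappa w^2)$. For large $K_0$, either hypothesis gives $\chi<1$. It also gives $\sigma<1$, because $\kappa\le1/(\lambda_1-\lambda_n)\le1/(2w)$ and $w\le d$. By Propositions 1 and 2, with probability at least $1-\eta$ the final matrix satisfies the hypotheses of Proposition 3.

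In case (i), inequality (3) becomes
$$\omega(\hat u)\le\frac{2048\,n^5d^3L^2\sigma}{\kappa w^3\gamma^2}\le\frac\varepsilon2.$$
Both $\hat u$ and $u$ have unit norm, so $\min_i\hat u_i/u_i\le1\le\max_i\hat u_i/u_i$. All the ratios therefore lie in $[1-\varepsilon/2,(1-\varepsilon/2)^{-1}]$.

In case (ii), the squared error term in (4) is $144\,n^7d^3L\sigma/(\kappa w^4)\le\varepsilon^2$. ∎

By (1), the sample size in (i) is polynomial in $n,1/w,1/\kappa,1/\gamma$ and $1/\varepsilon$, however small $u_{\min}$ is. The estimate correctly ranks every pair with $u_i/u_j>(1+\varepsilon)/(1-\varepsilon)$, including pairs of exponentially small centrality.

**Remark 2.** If $\mathcal H^2$ is $D$-Lipschitz, then $\gamma\ge\delta/D$. For such filters, the dependence on $\gamma$ adds no hypothesis to those of [1]. Gaussianity was used only to bound $\|\hat C-C\|_{\max}$.

For unweighted graphs, the spectral gap plays no statistical role.

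**Theorem 2 (Exact recovery with unlimited computation).** *Let the graph be unweighted and $m>128\,n^2d^2\kappa^{-2}\log(2n^2/\eta)$. With probability at least $1-\eta$, $\mathcal K$ contains a connected unweighted graph, and every such graph has centrality exactly $u$.*

*Proof.* By Proposition 1, $A\in\mathcal K$ and $\|[A,B]\|_{\max}<1$ for all $B\in\mathcal K$. If $B$ is unweighted, this commutator is an integer matrix, so it vanishes. Since $\lambda_1$ is simple, $Bu$ is a multiple of $u$. A positive eigenvector of a connected graph is its centrality. ∎

## V. Hard Instances

We now show that the conditions on $w$, $\kappa$ and $\gamma$ are each needed. For $w$, consider four-node paths with weights $(1,w,\frac12)$ and $(\frac12,w,1)$. As $w\to0$, their eigenbases agree up to order and an $O(w)$ error, while their centralities become orthogonal. Give matching eigenvectors the same well-separated variances. By (F2), $\Omega(w^{-2})$ signals are necessary.

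### A. Localization and filter separation

Call a unit vector $\hat u$ *correct* if $|\langle\hat u,u\rangle|\ge3/4$.

**Theorem 3 (Exponential lower bounds).** *For all large $\ell$, there is a connected unweighted graph with $n=12\ell$, maximum degree $5$ and $\gamma\ge1/2$ with the following properties.*

*(a) For a filter with $\kappa\ge1/30$ and every $m\ge n$, the cone rule is correct with probability at most $\frac12+O(\sqrt m\,3^{-\ell})$.*

*(b) For each $\kappa_0\in[0,1/100]$, there are filters on this graph and on a relabeled copy, both with $\delta\ge1/10$ and $\kappa=\kappa_0$, such that every estimator is correct on one of the two with probability at most $\frac12+O\big(\sqrt m\,(3^{-\ell}+\kappa_0\sqrt n)\big)$.*

*Proof.* Arrange $2\ell$ cells of six nodes in a row, and join corresponding nodes of consecutive cells. Place $K_{2,2,2}$ in cell $1$, a perfect matching in each of cells $2,\dots,\ell$, and $K_{3,3}$ in cell $2\ell$.

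Let $x$ be the unit vector proportional to $3^{-j}$ on cell $j\le\ell$ and zero elsewhere. Let $z$ be its mirror image. Then $Ax=\frac{13}3x+O(3^{-\ell})$ and $Az=\frac{10}3z+O(3^{-\ell})$. For unit vectors summing to zero on each end cell, edges between cells contribute at most $2$ to the quadratic form, and edges within cells at most $1$. Hence $\lambda_3\le3$. By (F1), $\gamma=1+o(1)$, and the top two eigenvectors are $u=x+O(3^{-\ell})$ and $v=z+O(3^{-\ell})$. Each covariance below is a nonnegative function of the adjacency matrix, so it arises from a filter by interpolation.

(a) Take $C=(A+10I)(I-vv^\top)/15$. Its nonzero eigenvalues lie in $[1/3,1]$, and $\kappa\ge1/30$. Almost surely, the sample covariance, centered or not, has simple spectrum and kernel spanned by $v$. Since $v$ is a candidate, the selected vector is within $O(3^{-\ell})$ of the cone.

Suppose that it is correct, and orient it so that $\langle\hat u,u\rangle\ge3/4$. It is then far from the nonpositive orthant, so all its entries are at least $-O(3^{-\ell})$. Pick a node $i$ in cell $\ell$. The normalized projection $b$ of $e_i$ onto $\{u,v\}^\perp$ equals $e_i+O(3^{-\ell})$. Let $R$ be the rotation of the plane of $u,b$ with $Rb=b\cos t+u\sin t$, where $t$ is a sufficiently large constant times $3^{-\ell}$. Then
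$$\langle\hat u,Ru\rangle>1/\sqrt2,\qquad\langle\hat u,Rb\rangle>0.\tag{6}$$

Under the covariance $RCR^\top$, some unit sample eigenvector satisfies (6) with probability at most $1/2$. Indeed, almost surely at most one satisfies the first inequality. The reflection $2(Ru)(Ru)^\top-I$ preserves the law of the data and the first inner product, and it reverses the second. Since $\|RCR^\top-C\|_F=O(3^{-\ell})$, (F2) gives the claim.

(b) Let $A',u',v'$ be the mirror images of $A,u,v$, and take
$$C=\tfrac14(I+2uu^\top+vv^\top)+\kappa_0A,\qquad C'=\tfrac14(I+u'u'^\top+2v'v'^\top)+\kappa_0A'.$$
Both spectra lie in $[1/5,4/5]$. In each, the two distinguished eigenvalues are at least $0.15$ from all others, which gives the stated $\delta$ and $\kappa$. Since $u'=v+O(3^{-\ell})$ and $v'=u+O(3^{-\ell})$, we have $\|C-C'\|_F=O(3^{-\ell}+\kappa_0\sqrt n)$. No unit vector is correct for both models, so (F2) completes the proof. ∎

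Part (a) separates Algorithm 1 exponentially from the cone rule. Part (b) with $\kappa_0=0$ shows that a power of $1/u_{\min}$, which is at most exponential in $n$ by (1), is unavoidable when only $\delta$ is controlled.

### B. A computational barrier without a spectral gap

Let $N$ be a power of two and $\mathcal R=\mathbb Z[X]/(X^N+1)$. An *NTRU instance with parameter $c$* consists of a modulus $q$ and an element $h\in\mathcal R$. It is promised that $gh\equiv f\pmod q$ for some $f,g\in\mathcal R$ with
$$|f(\zeta)|,\ |g(\zeta)|,\ |g(\zeta)|^{-1}\le N^c\quad\text{whenever }\zeta^N=-1.$$
The task is to compute $f/g$ in $\mathbb Q[X]/(X^N+1)$. This is a worst-case version of the ratio-recovery form [14] of NTRU [13]. To our knowledge, the available polynomial-time attacks require superpolynomial $q$; see [15].

We will encode an instance in a weighted graph. The following lemma then removes the weights without revealing them.

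**Lemma 2.** *Let $W$ be a symmetric positive definite matrix of order $n_0$, with simple spectrum and unit leading eigenvector $v>0$. Suppose its entries lie in $\{1,\dots,M\}$ on a known set of positions and vanish elsewhere. There are a prime $p=\mathrm{poly}(n_0,M)$ and a connected unweighted graph on $[n_0]\times\mathbb F_p^2$ with centrality $v\otimes\mathbf 1/p$. Its eigenspaces are the lines spanned by $v'\otimes\mathbf 1$, for eigenvectors $v'$ of $W$, together with further subspaces. These subspaces and $p$ are computable in time $\mathrm{poly}(n_0,M)$ from $n_0$, $M$ and the positions alone.*

*Proof.* Let $p_0$ be the $2Mn_0^2$-th prime, and let $p$ be the least prime above $2p_0^2$. Label the unordered positions $\{i,j\}$, including diagonal ones, by distinct elements $t\in\mathbb F_p$. Assign $2W_{ij}$ primes at most $p_0$ to position $t$, using no prime twice. Let $Z_t\subset\mathbb F_p$ consist of these primes and their negatives.

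Join $(i,a,b)$ to $(j,a',b')$ when $\{i,j\}$ has label $t$ and $(a-a')+t(b-b')\in Z_t$. This defines a simple graph, because $Z_t=-Z_t$ and $0\notin Z_t$.

The Fourier transform on $\mathbb F_p^2$ block-diagonalizes its adjacency matrix. Let $E_t$ be the symmetric $0/1$ matrix supported on position $t$, and put $S_t(r)=\sum_{y\in Z_t}e^{2\pi\mathrm iry/p}$. The block at frequency $(r,r')$ is
$$p\sum_{t:\,r'=rt}S_t(r)E_t.$$
It equals $4pW$ at $(0,0)$, equals $pS_t(r)E_t$ at $(r,rt)$ with $r\ne0$, and vanishes otherwise.

It remains to rule out coincidences between eigenvalues. Suppose $rZ_t=r'Z_{t'}$ with $r,r'\ne0$. Take distinct primes $p_1,p_2$ assigned to $t$. There are primes $p_1',p_2'$ assigned to $t'$ with $rp_k\equiv\pm r'p_k'$. Then $p_1p_2'\equiv\pm p_2p_1'$, and $p>2p_0^2$ forces $p_1p_2'=p_2p_1'$. Hence $p_1=p_1'$, so $t=t'$ and $r=\pm r'$.

The nontrivial $p$-th roots of unity are linearly independent over $\mathbb Q$. The numbers $\pm S_t(r)$ with $1\le r<p/2$ are therefore nonzero and pairwise distinct. Each has $(p-1)/2>n_0$ Galois conjugates, so none is an eigenvalue of $4W$.

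The eigenspaces are thus the stated lines, explicit planes at the frequencies $\pm(r,rt)$, and the kernel. The kernel is the orthogonal complement of these planes and of $\mathbb R^{n_0}\otimes\mathbf 1$. Finally, $v\otimes\mathbf 1$ is a positive eigenvector with a simple eigenvalue, so the graph is connected. ∎

**Theorem 4 (Computational hardness).** *Suppose an estimator uses $\mathrm{poly}(n)$ time and signals, and achieves $\|\hat u-u\|_2\le1/2$ with probability at least $2/3$ for all connected unweighted graphs and all filters with $\kappa\ge1/(4n^2)$ and $C\succeq I/2$. Then for every $c$ there is a $K$ such that NTRU with parameter $c$ and $q\ge N^K$ is solvable in randomized polynomial time.*

*Proof.* Let $N$ be large, and set $\varepsilon=2N^{2c-K}$, $\xi=2^{-N^2}$ and $\ell=2N^2$. The constant $K$ is chosen last. A quantity is *known* if it can be computed efficiently without $f,g$.

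*Step 1: Reduction to a comparison.* Take the coefficients of $h$ in $[-q/2,q/2]$, and let $\rho=(h-f/g)/q$. Then $g\rho\in\mathcal R$. At every root $\zeta$,
$$|\rho(\zeta)-h(\zeta)/q|\le\varepsilon/2,\qquad|\rho(\zeta)|\le N.$$
The coefficients $\rho_j=N^{-1}\sum_\zeta\operatorname{Re}(\zeta^{-j}\rho(\zeta))$ are rational, with denominators at most $\prod_\zeta|g(\zeta)|\le N^{cN}$. Continued fractions recover them, and hence $f/g$, from approximations with error $2\xi$.

The promise is preserved by multiplying $h,f$ by $X^{-j}$ and by substituting $X\mapsto X^r$ for odd $r$. Write $\zeta_k=e^{\mathrm i\pi(2k-1)/N}$ for $1\le k\le N/2$. It therefore suffices to compute $\operatorname{Re}\rho(\zeta_1)$ within $2\xi$.

Let $\Lambda$ consist of the vectors $(F(\zeta_k+\bar\zeta_k))_k$ with $F\in\mathbb Z[Y]$. This is a ring under coordinatewise operations, and it contains $(2\operatorname{Re}a(\zeta_k))_k$ for every $a\in\mathcal R$. Its elements $\mathbf 1$ and $(2\operatorname{Re}\zeta_k^j)_k$, $1\le j<N/2$, form a basis of $\mathbb R^{N/2}$ with entries bounded by $2$. By rounding coordinates in this basis, we can approximate any vector by an element of $\Lambda$ with maximum error at most $N$.

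Let $t\in\Lambda$ be such an approximation of $(0,10N,\dots,10N)$, and put
$$\theta_k=\operatorname{Re}\rho(\zeta_k)+t_k,\qquad b_k=2|g(\zeta_k)|^2.$$
Both $b$ and $b\theta$ belong to $\Lambda$, because $g\rho\in\mathcal R$. Each $\theta_k$ is known within $\varepsilon$. Also $|\theta_1|\le2N$, and $8N\le\theta_k\le12N$ for $k\ge2$.

By bisection, it is enough to find the sign of $\Delta=\theta_1-\vartheta$ for a given rational $\vartheta$, under the promise $\xi\le|\Delta|\le2\varepsilon$. An arbitrary answer when $|\Delta|<\xi$ leaves the search interval within $\xi$ of $\theta_1$.

*Step 2: Two competing eigenvectors.* Put $\mu=\vartheta+1/40$ and $s=(50\ell)^2$. We build two chains, indexed by $\nu\in\{0,1\}$. For each, let $D_j=40j+20\nu$, and choose $a_1,\dots,a_\ell$ successively so that the numbers
$$r_1=\mu-a_1,\qquad r_j=\mu-a_j-1/r_{j-1}\quad(j\ge2)$$
satisfy $1/(D_j+1)\le r_j\le1/D_j$. In chain $0$, take $a_1=\vartheta$. All other $a_j$ can be taken in $s^{-1}\mathbb Z$, since each interval has length at least $1/s$. For $j\ge2$ we have $\mu-a_j\in[D_{j-1},D_{j-1}+2]$.

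Let $Q(y)$ be the tridiagonal matrix of order $2\ell$ with unit off-diagonals, whose diagonal lists chain $0$ and then chain $1$ in reverse, with the first entry replaced by $y$. Then $sQ(0)$ is a known integer matrix with polynomially bounded entries.

Let $x,z$ be the nonnegative unit vectors supported on chains $0$ and $1$ whose consecutive ratios are the $r_j$. They are known, $x_1^2>0.99$, and the eigenvalue equation fails only where the chains meet. Thus
$$\|(Q(\vartheta)-\mu I)x\|_2\le\xi^2,\qquad\|(Q(y)-\mu I)z\|_2\le\xi^2\quad\text{for all }y.\tag{7}$$

By Gershgorin's theorem, each eigenvalue of each $Q(\theta_k)$ is at least $10$ from the others, with one exception: the top two eigenvalues of $Q=Q(\theta_1)$ both lie within $2$ of $\mu$. By (F1), all eigenvectors other than these two are known within $O(\varepsilon)$.

By (7), $(Q-\mu I)x=\Delta x_1e_1+O(\xi^2)$. Let $x'$ be the projection of $x$ onto the span of the top two eigenvectors. By (F1), $\|x-x'\|_2=O(|\Delta|)$, and so
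$$x'^\top(Q-\mu I)x'=x'^\top(Q-\mu I)x=\Delta x_1^2+O(\Delta^2).$$
One of the top two eigenvalues is therefore at least $|\Delta|/2$ from $\mu$, on the side given by the sign of $\Delta$. By (7) and (F1), the other is within $\xi^2$ of $\mu$, and its eigenvector is $z+O(\xi)$. Since $x\perp z$, the eigenvector of the first is $x+O(\varepsilon)$.

Consequently, every $Q(\theta_k)$ has simple spectrum and an eigenbasis known within $O(\varepsilon)$. The leading eigenvector of $Q(\theta_1)$ is near $x$ if $\Delta>0$, and near $z$ if $\Delta<0$.

*Step 3: An integer matrix.* Let $P$ be tridiagonal of order $N/2$, with unit off-diagonals and diagonal $(-1,0,\dots,0,1)$. Its eigenvalues are $\zeta_k+\bar\zeta_k$, with orthonormal eigenvectors
$$\phi_k(j)=\frac2{\sqrt N}\sin\frac{(2k-1)(j-\frac12)\pi}N.$$
In particular, $\phi_1\ge N^{-3/2}\mathbf 1$. For $a\in\Lambda$, the symmetric matrix $P_a=\sum_ka_k\phi_k\phi_k^\top$ is an integer polynomial in $P$.

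Choose $\alpha,\psi\in\Lambda$ within $N$ of
$$(M_1,2N,\dots,2N)\quad\text{and}\quad(M_3,2M_2,3M_2,\dots,\tfrac N2M_2),$$
respectively. Define the symmetric integer matrix
$$W=sQ(0)\otimes P_{\alpha b}+s\,e_1e_1^\top\otimes P_{\alpha b\theta}+I\otimes P_\psi=\sum_k\big(s\alpha_kb_kQ(\theta_k)+\psi_kI\big)\otimes\phi_k\phi_k^\top.$$
Since $2N^{-2c}\le b_k\le2N^{2c}$, we can choose the following in turn as powers of $N$, with exponents depending only on $c$:

- $M_1$, so that $P_{\alpha b}$ is entrywise positive.
- $M_2$, so that the matrices in parentheses have positive, disjoint spectra for $k\ge2$.
- $M_3$, so that the spectrum for $k=1$ lies above all these, and the diagonal blocks of $W$ are entrywise positive.

Then $W$ is positive definite with simple spectrum. Its entries are positive and polynomially bounded on the block-tridiagonal positions, and zero elsewhere. Its eigenbasis is known within $O(\varepsilon)$. Its leading eigenvector is positive, and is near $x\otimes\phi_1$ or $z\otimes\phi_1$ according to the sign of $\Delta$.

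*Step 4: Simulating the signals.* Lemma 2 turns $W$ into a connected unweighted graph on $n=N^{O(1)}$ nodes, with exponent independent of $K$. We do not know its edges, but we know each of its spectral projectors $\Pi_j$ within $O(\varepsilon)$ in Frobenius norm.

Number the projectors according to a fixed listing of these approximations, and set $C=\sum_j(1-\frac j{2n})\Pi_j$. By interpolation, $C=\mathcal H(A)^2$ for some filter. It satisfies $I/2\preceq C\preceq I$ and $\kappa\ge1/(4n^2)$. We know a matrix $\tilde C$ with $\|\tilde C-C\|_F=O(n\varepsilon)$.

Run the estimator, within its time bound, on samples from $\mathcal N(0,\tilde C)$ generated to the precision it reads. Choose $K$ so large that the total variation bound in (F2) is below $0.1$. The estimator then succeeds with probability above $0.56$.

The centrality is within $O(\varepsilon)$ of one of the orthonormal vectors $x\otimes\phi_1\otimes\mathbf 1/p$ and $z\otimes\phi_1\otimes\mathbf 1/p$. On success, the one closer to $\hat u$ gives the sign of $\Delta$. A majority vote over independent runs makes all of the polynomially many comparisons correct with high probability. ∎

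## VI. Discussion

For generic filters, localization does not prevent efficient blind centrality estimation. If the spectral gap and the smallest weight are inverse polynomial, all centralities can be estimated to relative accuracy in polynomial time. Without a gap, one can still efficiently find a positive vector with nearly maximal Rayleigh quotient. Identifying the centrality itself then remains statistically easy for unweighted graphs, but is at least as hard as NTRU in the worst case. The same hardness applies to topology inference, even if any connected unweighted graph commuting with $A$ is accepted, since such a graph reveals $u$.

These results separate polynomial from superpolynomial cost, but they do not determine the best polynomial. The exponents in Theorem 1 are large, and the bound of [1] remains better for delocalized centralities. We have not evaluated Algorithm 1 numerically. Optimal exponents and an extension to colored excitation remain open.
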